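\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\def\DP{{}^{\mathrm{C}}_{\,0}\mathcal{D}^{\gamma}_{\alpha,\beta,\omega}}
\def\Arg{\operatorname{Arg}}
\def\Rset{\mathbb{R}}
\def\Cset{\mathbb{C}}
\def\eu{\mathrm{e}}
\def\iu{\mathrm{i}}
\def\du{\,\mathrm{d}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\bf\Large Kalman's problem and global stability of fractional-order systems with Prabhakar derivatives}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{6mm}

\noindent\textbf{Abstract.}
The stability region of linear systems with the Prabhakar derivative was determined by Garrappa and Kaslik. We study when this region also decides the global behaviour of nonlinear systems. The parameters $\alpha,\beta,\gamma,\omega$ range over the usual completely monotonic regime, which includes the Caputo derivative. For planar systems with one scalar nonlinearity, whose slopes lie in a compact interval, we prove the analogue of Kalman's conjecture: if the linear systems given by the two extreme slopes are stable, then every solution converges, at an explicit algebraic rate. The conjecture fails in dimension four for all these parameters. For orders $0.07\le\beta<1$ it already fails in dimension three, where it is true for ordinary differential equations. Finally, for $\beta>\alpha\gamma$ and in any dimension, we show that the linear region is the exact condition for the global stability of a class of Lipschitz vector fields with a nondegenerate equilibrium, defined by two one-sided bounds.\\

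\noindent\textbf{Keywords:} Fractional Prabhakar derivative; stability region; global asymptotic stability; Kalman conjecture; Zames--Falb multipliers.

\section{Introduction}

Convolution operators built on the three-parameter Mittag-Leffler function go back to Prabhakar \cite{Prabhakar}. They express the Havriliak--Negami relaxation law in the time domain, and the associated derivative $\DP$ \cite{GGPT} contains the Caputo derivative as a special case. An account of this calculus and of its applications is given in \cite{Guide}.

Garrappa and Kaslik \cite{GK} extended Matignon's theorem \cite{Matignon} to this derivative. They found the region $S\subset\Cset$ in which the eigenvalues of a linear system must lie for stability. In general $S$ reaches into the right half-plane, so that memory can stabilise an unstable focus. They also observed numerically that the solution of a Brusselator model settles down or keeps oscillating according to the position of the eigenvalues with respect to $S$. This raises the question of what $S$ says about solutions starting far from an equilibrium.

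The available tools do not answer it. Linearisation \cite{CDST} is local. Lyapunov's direct method \cite{ShiZhou,TuanTrinh} is usually applied with a convex function which decreases along the vector field, and no such function exists when an eigenvalue has positive real part. Sufficient frequency-domain conditions for fractional systems with a scalar nonlinearity were given by Mousavi and Tavazoei \cite{MT}, who also transferred stability certificates from an integer-order system to its fractional counterpart. We are not aware of a global result of this kind which reaches the whole region $S$, even for the Caputo derivative.

For ordinary differential equations the question has a classical form. Kalman \cite{Kalman} conjectured that a system with one scalar nonlinearity is globally stable if it is linearly stable for each slope of the nonlinearity. This is true in dimension $n\le3$ and false for $n\ge4$ \cite{Barabanov,BL}. For the parameters \eqref{eq:par} below we prove the following.
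\begin{itemize}
\item For $n=2$ and a compact interval of slopes, Kalman's conjecture holds with the full region $S$ in place of the left half-plane (Theorem \ref{thm:planar}).
\item It fails for $n\ge4$, and it fails for $n=3$ when $0.07\le\beta<1$ (Theorem \ref{thm:counter}). For these orders it is therefore true exactly when $n\le2$.
\item For $\beta>\alpha\gamma$ and any $n$, the region $S$ gives an exact global criterion for Lipschitz fields with a nondegenerate equilibrium, in terms of two one-sided constants (Theorem \ref{thm:anydim}).
\end{itemize}

We use the multipliers of O'Shea, Zames and Falb \cite{OShea,ZF} and the homotopy argument of Megretski and Rantzer \cite{MR}. The main point is to show that a multiplier always exists. This follows from two properties of the Prabhakar derivative: its stability region is convex in the trace--determinant plane, and its symbol is injective in the whole cut plane.

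Section \ref{S:prelim} collects the properties of the symbol, and Section \ref{S:decay} reduces global stability to an $L^2$ estimate. The convexity of the stability region is proved in Section \ref{S:convex}. Section \ref{S:Kalman} treats Kalman's problem and Section \ref{S:anydim} the criterion in arbitrary dimension. A FitzHugh--Nagumo system is discussed in Section \ref{S:example}.

\section{Preliminaries on the Prabhakar derivative and its symbol}\label{S:prelim}

We always assume that
\begin{equation}\label{eq:par}
\omega<0,\qquad 0<\alpha\le1,\qquad 0<\beta\le1,\qquad 0\le\alpha\gamma\le\beta .
\end{equation}
This is the range considered in \cite{GK}, together with the Caputo case $\gamma=0$. The Prabhakar kernel $e(t)=t^{\beta-1}E^{\gamma}_{\alpha,\beta}(\omega t^\alpha)$ has Laplace transform $\hat e=1/F$, where
\[
F(s)=s^{\beta-\alpha\gamma}(s^\alpha-\omega)^\gamma,\qquad s\in\Omega:=\Cset\setminus(-\infty,0].
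\]
By a solution of
\begin{equation}\label{eq:ivp}
\DP\, y(t)=f(y(t)),\qquad y(0)=y_0\in\Rset^n,
\end{equation}
we mean a continuous solution of $y=y_0+e*f(y)$. If $f$ is Lipschitz, which always means globally Lipschitz, the solution is unique, global and exponentially bounded \cite{GLS}. It is then characterised by
\begin{equation}\label{eq:laplace}
F(s)\bigl(\hat y(s)-y_0/s\bigr)=\widehat{f(y)}(s).
\end{equation}

We have $F(s)\sim s^\beta$ as $s\to\infty$ and $F(s)=F_0+O(|s|^\mu)$ as $s\to0$, where
\[
(F_0,\mu)=\begin{cases}(0,\ \beta-\alpha\gamma)&\text{if }\beta>\alpha\gamma,\\ (|\omega|^\gamma,\ \alpha)&\text{if }\beta=\alpha\gamma.\end{cases}
\]
With $F(0)=F_0$, the stability region of \cite{GK} is the open set
\[
S=\Cset\setminus\{F(s):\Re s\ge0\}.
\]
A matrix will be called \emph{$S$-stable} if all its eigenvalues lie in $S$.

A \emph{complete Bernstein function} (CBF) is an analytic function on $\Omega$ which is nonnegative on $(0,\infty)$ and has nonnegative imaginary part in the upper half-plane. These are exactly the functions
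\begin{equation}\label{eq:cbf}
c_0+\delta s+\int_{(0,\infty)}\frac{s}{s+\xi}\du\nu(\xi),
\end{equation}
with $c_0,\delta\ge0$ and a positive measure $\nu$ for which the integral converges \cite[Thm.~6.2]{SSV}. The reciprocal of a CBF which is unbounded on $(0,\infty)$ is the Laplace transform of a completely monotonic function \cite[Thms.~2.2 and 7.3]{SSV}.

\begin{lemma}\label{lem:inj}
The function $F$ is a CBF, maps the upper half-plane into itself, and is injective on $\Omega$.
\end{lemma}

\begin{proof}
For $\Im s>0$ we have
\[
0<(\beta-\alpha\gamma)\Arg s+\gamma\Arg(s^\alpha-\omega)\le\beta\Arg s<\pi,
\]
which gives the first two claims. Since $F(\bar s)=\overline{F(s)}$ and $F$ increases strictly on $(0,\infty)$, it remains to prove injectivity in the upper half-plane. This is clear for $\gamma=0$. For $\gamma>0$, the derivative of $\log F$ with respect to $\log s$ is
\[
\beta-\alpha\gamma+\alpha\gamma\,\frac{s^\alpha}{s^\alpha-\omega}.
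\]
It has positive imaginary part on the convex strip $0<\Im\log s<\pi$, and integration along segments gives injectivity.
\end{proof}

\noindent\emph{Normalisation.} Equation \eqref{eq:laplace} is unchanged if $F$ is replaced by $F-F_0$ and $f(y)$ by $f(y)-F_0(y-y_0)$. Both $S$ and the eigenvalues of the Jacobian are then translated by $-F_0$, and Lemma \ref{lem:inj} remains true. We therefore assume $F(0)=0$ in all auxiliary statements and proofs. The theorems and the corollary are stated for the original symbol.

Let $r$ be the completely monotonic function with $\hat r=1/(1+F)$, and put $\bar r(t)=\int_t^\infty r$. Then $\int_0^\infty r=1$, and \eqref{eq:laplace} becomes
\begin{equation}\label{eq:resolvent}
y=\bar r\,y_0+r*\bigl(y+f(y)\bigr).
\end{equation}
From $(1-\eu^{-1})\bar r(t)\le1-\hat r(1/t)\le F(1/t)$ and $r(t)\le2\bar r(t/2)/t$ we obtain
\begin{equation}\label{eq:tails}
\bar r(t)\le C(1+t)^{-\mu},\qquad r(t)\le Ct^{-1-\mu}.
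\end{equation}
Functions on $(0,\infty)$ are extended by zero, and $\|\cdot\|$ is the norm of $L^2(\Rset)$. Fourier transforms are written as Laplace transforms at $s=\iu\tau$.

\section{Global asymptotic stability from an $L^2$ estimate}\label{S:decay}

For a Lipschitz map $f$ with $f(0)=0$ we write $\mathcal T_fw=w-r*(w+f(w))$, and we consider the estimate
\begin{equation}\label{eq:apriori}
\|w\|\le C\|\mathcal T_fw\|\qquad\text{for all }w\in L^2(\Rset;\Rset^n).
\end{equation}
The term $\bar ry_0$ in \eqref{eq:resolvent} need not be square integrable, so this estimate has to be localised in time.

\begin{proposition}\label{prop:decay}
Let $f_\theta$, $0\le\theta\le1$, be a path of Lipschitz maps vanishing at $0$, continuous in the Lipschitz seminorm. Assume that $f_0$ is linear and $S$-stable and that each $f_\theta$ satisfies \eqref{eq:apriori}. Then the solutions of \eqref{eq:ivp} with $f=f_1$ satisfy
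\[
|y(t)|\le C|y_0|(1+t)^{-\mu},\qquad t\ge0.
\]
Here $C$ depends only on $F$, on the Lipschitz constant of $f_1$ and on a common constant in \eqref{eq:apriori}.
\end{proposition}

\begin{proof}
\emph{Step 1: a causal estimate.} We have $\|\mathcal T_fw-\mathcal T_{\tilde f}w\|\le\operatorname{Lip}(f-\tilde f)\|w\|$. By compactness, \eqref{eq:apriori} therefore holds along the path with one constant $C_0$. Consider the inequality
\begin{equation}\label{eq:causal}
\|w\|_{L^2(0,T)}\le C\|\mathcal T_{f_\theta}w\|_{L^2(0,T)},\qquad T>0,\quad w\in L^2_{\rm loc}[0,\infty).
\end{equation}
If it holds with some $C$, then it holds with $C_0$. Indeed, let $\tilde w$ solve the Volterra equation $\mathcal T_{f_\theta}\tilde w=1_{(0,T)}\mathcal T_{f_\theta}w$. Then $\tilde w=w$ on $(0,T)$, and $\tilde w\in L^2$ by \eqref{eq:causal}, so that \eqref{eq:apriori} applies to $\tilde w$.

For $\theta=0$, \eqref{eq:causal} holds because $(1+F)(FI-f_0)^{-1}$ is bounded and analytic in the right half-plane. If it holds at $\theta$ with $C_0$, it holds at $\theta'$ with $2C_0$ whenever $\operatorname{Lip}(f_\theta-f_{\theta'})\le1/(2C_0)$. Finitely many steps give \eqref{eq:causal} at $\theta=1$ with $C_0$.

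\emph{Step 2: local averages.} For $a<T$ we apply \eqref{eq:causal}, translated in time, to $1_{(a,\infty)}y$. By \eqref{eq:resolvent} and the Cauchy--Schwarz inequality,
\[
\int_a^T|y|^2\le C|y_0|^2\int_a^T\bar r^2+C\int_a^T\!\!\int_{-\infty}^ar(t-t')|y(t')|^2\du t'\du t.
\]
Let $W(t)=(M+T-t)^{-1-\mu}$ with $M\ge1$. Multiplying by $W'(a)$ and integrating over $a<T$, we get
\[
\int_0^TW|y|^2\le C|y_0|^2\int_0^TW\bar r^2+C\int_0^TI|y|^2,
\]
where $I(t)=\int_0^{T-t}r(x)\bigl(W(t+x)-W(t)\bigr)\du x$. We split this integral at $x=(M+T-t)/2$. On the first part $W(t+x)-W(t)\le CW(t)\min(1,x/M)$. On the second part $r(x)\le CW(t)$ by \eqref{eq:tails}. Hence
\[
I(t)\le CW(t)\Bigl(\int_0^\infty r(x)\min(1,x/M)\du x+M^{-\mu}\Bigr),
\]
and the term containing $I$ is absorbed for a large $M$ independent of $T$.

Splitting at $T/2$ and using $\int_0^T(1+t)^{-2\mu}\du t\le C(1+T)^{1-\mu}$, we find $\int_0^TW\bar r^2\le C(1+T)^{-2\mu}$. Therefore
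\[
\|y\|_{L^2(T-1,T)}\le C|y_0|(1+T)^{-\mu}.
\]

\emph{Step 3: the pointwise bound.} Choose $x_0\in(0,1)$ with $(1+\operatorname{Lip}f)\int_0^{x_0}r\le1/4$. Then \eqref{eq:resolvent}, \eqref{eq:tails} and Step 2 give
\[
|y(t)|\le\tfrac14\sup_{[t-1,t]}|y|+C|y_0|\sum_{0\le j\le t}(1+j)^{-1-\mu}(1+t-j)^{-\mu}.
\]
The sum is at most $C(1+t)^{-\mu}$. We multiply by $(1+t)^\mu$ and take the supremum over $[0,T]$. The first term on the right is at most half of the left-hand side, and the claim follows.
\end{proof}

\section{Convexity of the stability region}\label{S:convex}

Write $F$ in the form \eqref{eq:cbf}, with $c_0=0$. For $u=\tau^2$ put $R(u)=\Re F(\iu\tau)$ and $N(u)=|F(\iu\tau)|^2$.

\begin{lemma}\label{lem:chord}
We have
\begin{equation}\label{eq:RN}
R(u)=\int\frac{u}{u+\xi^2}\du\nu(\xi),\qquad
N(u)=\delta^2u+2\int\frac{u}{u+\xi^2}F(\xi)\du\nu(\xi).
\end{equation}
If $\nu\ne0$ and $u_0>0$, then the chord slope
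\[
k(u)=\frac{N(u)-N(u_0)}{R(u)-R(u_0)}
\]
is a CBF of $u$.
\end{lemma}

\begin{proof}
The formula for $R$ is immediate. That for $N$ follows by expanding $|F(\iu\tau)|^2$ and using
\[
\Re\frac{u}{(\xi+\iu\tau)(\eta-\iu\tau)}
=\frac{u}{u+\xi^2}\,\frac{\xi}{\xi+\eta}+\frac{u}{u+\eta^2}\,\frac{\eta}{\xi+\eta}.
\]
With $\mathrm d\nu_0=\xi^2(u_0+\xi^2)^{-1}\du\nu$ we obtain $k=k_1/k_2$, where
\[
k_1(u)=\delta^2+2\int\frac{F(\xi)\du\nu_0(\xi)}{u+\xi^2},\qquad k_2(u)=\int\frac{\mathrm d\nu_0(\xi)}{u+\xi^2}.
\]
Both are positive on $(0,\infty)$, and $k_2$ has no zeros in $\Omega$. For $\Im u>0$,
\[
\frac{\Im(k_1\overline{k_2})}{\Im u}=\int\frac{\delta^2\du\nu_0(\xi)}{|u+\xi^2|^2}
+\iint\frac{(F(\xi)-F(\eta))(\xi^2-\eta^2)}{|u+\xi^2|^2|u+\eta^2|^2}\du\nu_0(\xi)\du\nu_0(\eta).
\]
This is nonnegative because $F$ increases on $(0,\infty)$.
\end{proof}

By \eqref{eq:RN}, $N$ is an increasing bijection of $[0,\infty)$. We can therefore define $h$ by $R=h(N)$. Let $\mathcal C$ be the set of real polynomials $p_2z^2+p_1z+p_0$ with $p_2>0$ and both roots in $S$.

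\begin{proposition}\label{prop:convex}
The function $h$ is nondecreasing and concave, and
\[
S=\{\lambda:\Re\lambda<h(|\lambda|^2)\}.
\]
A real $2\times2$ matrix $A$ is $S$-stable if and only if
\begin{equation}\label{eq:trdet}
\det A>0\quad\text{and}\quad\operatorname{tr}A<2h(\det A).
\end{equation}
The set $\mathcal C$ is an open convex cone whose closure contains no line. A nonzero polynomial in $\partial\mathcal C$ either has the roots $F(\pm\iu\tau)$ for some $\tau>0$, or has no roots outside $(-\infty,0]$.
\end{proposition}

\begin{proof}
If $\nu=0$ then $h=0$. Otherwise $R$ is strictly increasing, and the chord slopes of Lemma \ref{lem:chord} are nondecreasing. Thus $N$ is an increasing convex function of $R$, and its inverse $h$ is increasing and concave. In both cases $0\le h(x)<\sqrt x$ for $x>0$, since $F(\iu\tau)$ is not real for $\tau>0$.

The curve $F(\iu\Rset)$ is the set where $\Re\lambda=h(|\lambda|^2)$. Its complement has two components, given by the two strict inequalities. Since $F$ is injective and proper on $\{\Re s\ge0\}$, the image of $\{\Re s>0\}$ is one of them, namely the one containing $(0,\infty)$. This gives the formula for $S$, in agreement with \cite[Thm.~1]{GK}.

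For non-real eigenvalues, \eqref{eq:trdet} restates this formula. For real eigenvalues it says that both are negative, as required. Hence
\[
\mathcal C=\{p_2>0,\ p_0>0,\ p_1+2p_2h(p_0/p_2)>0\},
\]
which is convex because $p_2h(p_0/p_2)$ is concave in $(p_0,p_2)$. On its closure $p_0,p_2\ge0$ and $p_1\ge-2\sqrt{p_0p_2}$, which excludes a line. At a boundary point either $p_0p_2>0$ and the last inequality defining $\mathcal C$ is an equality, or $p_0p_2=0$ and all coefficients are nonnegative. These are the two cases in the statement.
\end{proof}

\begin{remark}
Concavity of $h$ says that the interior of the instability region is a union of discs centred on the real axis. A property of the same kind is known for certain planar obstacle problems \cite{GS}.
\end{remark}

\section{Kalman's problem for systems of Prabhakar type}\label{S:Kalman}

We now consider \eqref{eq:ivp} with
\begin{equation}\label{eq:lure}
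f(y)=Ay+b\,\phi(c^Ty)+d,\qquad
\kappa_1\le\frac{\phi(x)-\phi(x')}{x-x'}\le\kappa_2\quad(x\ne x'),
\end{equation}
where $A\in\Rset^{n\times n}$, $b,c,d\in\Rset^n$, and $\kappa_1<\kappa_2$ are real. Kalman's hypothesis is that $A+\kappa bc^T$ is $S$-stable for all $\kappa\in[\kappa_1,\kappa_2]$. The characteristic polynomial of this matrix is affine in $\kappa$. For $n=2$ it is therefore enough, by Proposition \ref{prop:convex}, to check the two endpoints.

\subsection{Planar systems}

The next lemma provides the multiplier. Its last step uses the factorisation into two CBFs which appears in Rogers' work on L\'evy processes \cite{Rogers}.

\begin{lemma}\label{lem:mult}
Let $P_1,P_2\in\mathcal C$ be monic and let $H(s)=P_2(F(s))/P_1(F(s))$. There are $\eps>0$ and a nonnegative $\ell\in L^1(\Rset)$ with $\int\ell<1$ such that
\[
\Re\bigl[(1-\hat\ell(\iu\tau))H(\iu\tau)\bigr]\ge\eps\qquad\text{for all }\tau\in\Rset.
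\]
\end{lemma}

\begin{proof}
If $P_1=P_2$ we take $\ell=0$. Assume from now on that $P_1\ne P_2$.

\emph{Step 1: the extreme polynomials.} By Proposition \ref{prop:convex}, the plane spanned by $P_1,P_2$ meets $\mathcal C$ in the set of combinations, with strictly positive coefficients, of two independent polynomials $Q_1,Q_2\in\partial\mathcal C$. Put
\[
K(s)=Q_2(F(s))/Q_1(F(s)).
\]
After exchanging $Q_1$ and $Q_2$ if necessary,
\begin{equation}\label{eq:HK}
H=\frac{a_1K+a_2}{a_3K+a_4},\qquad a_j>0,\quad a_1a_4>a_2a_3.
\end{equation}
By Lemma \ref{lem:inj} and Proposition \ref{prop:convex}, $K$ has in $\Omega$ at most one pair of poles $\pm\iu\tau_1$ and at most one pair of zeros $\pm\iu\tau_2$. They are simple, and $\tau_1\ne\tau_2$. We call $\tau_1,\tau_2>0$ exceptional. The function $K$ has three further properties.
\begin{itemize}
\item[(a)] If $\Re s>0$, then $K(s)\notin(-\infty,0]$. Indeed, $Q_2+\kappa Q_1\in\mathcal C$ for $\kappa>0$.
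\item[(b)] If $\Re s<0<\Im s$, then $K(s)\notin[0,\infty)$. Indeed, by Lemma \ref{lem:inj}, $F(s)$ is a non-real point of $S$. A real quadratic vanishing there has both roots in $S$, so it belongs to $\mathcal C\cup-\mathcal C$. For $\kappa\ge0$, the polynomial $Q_2-\kappa Q_1$ does not.
\item[(c)] If $\tau>0$ is not exceptional, then $K(\iu\tau)$ is not real. Otherwise the monic quadratic with roots $F(\pm\iu\tau)$ would lie in our plane. As it belongs to $\partial\mathcal C$, it would be a multiple of $Q_1$ or $Q_2$.
\end{itemize}

\emph{Step 2: removing the zeros and poles.} Let
\[
\Lambda(s)=s^{\pm1}\,\frac{s^2+\tau_2^2}{s^2+\tau_1^2},
\]
where a factor is omitted if the corresponding $\tau_j$ does not exist. The exponent is $+1$ if the smallest exceptional value is a pole of $K$, and $-1$ if it is a zero. If there is no exceptional value, the exponent is the sign of $\Im K(\iu\tau)$, $\tau>0$. In each case $\Lambda$ is odd, and its partial fraction expansion shows that $\Re\Lambda(s)>0$ for $\Re s>0$. In particular $\Lambda$ also satisfies (a)--(c).

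We claim that $\Im K(\iu\tau)$ and $\Im\Lambda(\iu\tau)$ have the same sign at every non-exceptional $\tau>0$. Take a small circle around $\iu\tau_j$, with lowest point $s_-$ and highest point $s_+$. By (a)--(c), $K$ has a continuous argument in $(-\pi,\pi)$ on the right half of the circle, and one in $(0,2\pi)$ on the left half. Its winding number is therefore
\[
1_{\{\Im K(s_-)<0\}}-1_{\{\Im K(s_+)<0\}}.
\]
Thus $\Im K(\iu\tau)$ passes from negative to positive values at a zero, and conversely at a pole. The same holds for $\Lambda$, and the claim follows from (c).

The function $K/\Lambda$ is analytic and zero-free in $\Omega$, and positive on $(0,\infty)$. Let $\vartheta$ be its continuous argument, vanishing on $(0,\infty)$. In the first quadrant $\vartheta=\Arg K-\Arg\Lambda$. By the claim, this expression equals $\Arg(-K)-\Arg(-\Lambda)$ on the positive imaginary axis. By (b), the latter formula persists in the second quadrant.

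Hence $\vartheta$ is a bounded harmonic function in the upper half-plane. Since $-\Lambda>0$ on $(-\infty,0)$, its boundary values there have modulus at most $\pi$. Poisson's formula gives a function $\eta$ with $|\eta|\le1$ such that
\begin{equation}\label{eq:poisson}
\vartheta(\iu\tau)=\int_0^\infty\frac{\tau\,\eta(\xi)}{\tau^2+\xi^2}\du\xi,\qquad\tau>0.
\end{equation}

\emph{Step 3: a strict phase inequality.} All functions are now evaluated at $\iu\tau$, $\tau>0$. If $\Im K>0$, then $\vartheta=\Arg K-\pi/2$, and \eqref{eq:HK} gives $0<\Arg H<\Arg K<\pi$. The case $\Im K<0$ is symmetric. Therefore
\[
|\Arg H-\vartheta|\le\pi/2,
\]
with strict inequality at non-exceptional values.

The continuous function $\Arg H$ vanishes at the exceptional values and tends to $0$ as $\tau\to0$ and $\tau\to\infty$. So the set where $|\Arg H|\ge\pi/4$ is compact, and on it the inequality is uniformly strict. Outside this set, for $0<\theta<1$,
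\[
|\Arg H-\theta\vartheta|\le\theta\,\frac\pi2+(1-\theta)\,\frac\pi4.
\]
We can thus fix $\theta<1$ with $\sup|\Arg H-\theta\vartheta|<\pi/2$.

Let $\vartheta_M$ be given by \eqref{eq:poisson} with $\eta_M=\theta\eta1_{[1/M,M]}$ in place of $\eta$. Then $|\vartheta_M|\le\theta\pi/2$, and $\vartheta_M\to\theta\vartheta$ locally uniformly on $(0,\infty)$. Since $|\Arg H|\le(1-\theta)\pi/4$ outside a compact interval, we can fix $M$ with
\begin{equation}\label{eq:phase}
\sup_{\tau>0}|\Arg H-\vartheta_M|<\pi/2.
\end{equation}

\emph{Step 4: the multiplier.} With the positive and negative parts of $\eta_M$, put
\[
Z_\pm(s)=\exp\Bigl(-\int\frac{\eta_M^\pm(\xi)}{s+\xi}\du\xi\Bigr).
\]
Since $0\le\eta_M^\pm\le1$, their arguments in the upper half-plane lie in $[0,\pi)$. They are therefore CBFs, with $Z_\pm(0)>0$ and $Z_\pm(\infty)=1$. By \eqref{eq:cbf}, $Z_\pm(s)=1-\int(s+\xi)^{-1}\du\nu_\pm(\xi)$ with positive measures $\nu_\pm$. For $s\in\iu\Rset$, partial fractions give
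\[
Z(s):=Z_-(s)Z_+(-s)=1-\int\frac{Z_+(\xi)}{\xi+s}\du\nu_-(\xi)-\int\frac{Z_-(\xi)}{\xi-s}\du\nu_+(\xi).
\]
Thus $Z=1-\hat\ell$ with $\ell\ge0$ and $\int\ell=1-Z(0)<1$. Moreover $\Arg Z(\iu\tau)=-\vartheta_M$, and $|Z|$ and $|H|$ are bounded below on $\iu\Rset$. The lemma follows from \eqref{eq:phase} and complex conjugation.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:planar}
Let \eqref{eq:par} hold and let $n=2$. For given $A,b,c,\kappa_1,\kappa_2$, the following statements are equivalent.
\begin{itemize}
\item[i.] The matrices $A_j=A+\kappa_jbc^T$, $j=1,2$, are $S$-stable.
\item[ii.] There is $C$ such that, for every $f$ of the form \eqref{eq:lure} and every $y_0$, the equation
\begin{equation}\label{eq:limit}
f(y_*)=F_0(y_*-y_0)
\end{equation}
has exactly one solution $y_*$, and the solution of \eqref{eq:ivp} satisfies
\[
|y(t)-y_*|\le C|y_0-y_*|(1+t)^{-\mu},\qquad t\ge0.
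\]
\end{itemize}
In particular, if $\beta>\alpha\gamma$ and (i) holds, the system has a unique equilibrium, which is globally asymptotically stable.
\end{theorem}

\begin{proof}
After normalisation, \eqref{eq:limit} reads $f(y_*)=0$.

Assume (i). The functions $p(x)=\phi(x)-\kappa_1x$ and $q(x)=\kappa_2x-\phi(x)$ are nondecreasing, and $f(y)=A_1y+bp(c^Ty)+d$. With $P_j(z)=\det(zI-A_j)$ and $G(z)=c^T(zI-A_1)^{-1}b$ we have
\begin{equation}\label{eq:PG}
P_2/P_1=1-(\kappa_2-\kappa_1)G.
\end{equation}
The zeros of $f$ correspond, through $x=c^Ty$, to the solutions of
\[
x-G(0)p(x)=-c^TA_1^{-1}d.
\]
The slopes of the left-hand side lie between $1$ and $P_2(0)/P_1(0)>0$, so there is exactly one zero. By a translation we may assume $y_*=0$, $d=0$ and $\phi(0)=0$.

We verify \eqref{eq:apriori}. Let $w\in L^2$, $g=\mathcal T_fw$, $x=c^Tw$, and write $p,q$ also for $p(x(t)),q(x(t))$. On the imaginary axis,
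\[
(FI-A_1)\hat w=b\hat p+(1+F)\hat g,
\]
and $(1+F)(FI-A_1)^{-1}$ is bounded. Since $q=(\kappa_2-\kappa_1)x-p$, \eqref{eq:PG} yields
\begin{equation}\label{eq:loop}
|\hat q+H\hat p|\le C|\hat g|,\qquad\|w\|\le C(\|p\|+\|g\|),
\end{equation}
with $H$ as in Lemma \ref{lem:mult}.

Next we recall the inequality of \cite{ZF}. With $V(x)=\int_0^xp\du q=O(x^2)$, monotonicity gives $p(x)(q(x')-q(x))\le V(x')-V(x)$. Taking $x=x(t)$, $x'=x(t-t')$ and integrating in $t$, we obtain $\int p(t)q(t-t')\du t\le\int pq$ for every $t'$. As $pq\ge0$, the function $\ell$ of Lemma \ref{lem:mult} satisfies
\[
0\le\int p\,(q-\ell*q)\le-\eps\|p\|^2+C\|p\|\,\|g\|.
\]
The second inequality follows from Parseval's identity and \eqref{eq:loop}. Hence $\|w\|\le C\|g\|$, with $C$ independent of $\phi$. This applies to each map $A_1y+\theta bp(c^Ty)$, $0\le\theta\le1$, and Proposition \ref{prop:decay} gives (ii).

Conversely, suppose that $A_j$ has an eigenvalue $\lambda=F(s_0)$ with $\Re s_0\ge0$, and take $f(y)=A_jy$. If $s_0=0$, the zero of $f$ is not unique. If $s_0\ne0$, pair $y$ with a left eigenvector. For suitable $y_0$, the Laplace transform of the result is a nonzero multiple of $F(s)/\bigl(s(F(s)-\lambda)\bigr)$. It has a pole at $s_0$, so $y$ does not tend to $0$.
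\end{proof}

\begin{remark}
In the Havriliak--Negami case $\beta=\alpha\gamma$, the limit depends on $y_0$ through \eqref{eq:limit}. This happens already for linear systems, and asymptotic stability in \cite[Prop.~1]{GK} has to be read in this sense.
\end{remark}

\begin{remark}
For $\mu<1$ and $y_0\ne y_*$ the rate cannot be improved. In the normalised equation \eqref{eq:laplace} with $y_*=0$, the term $F(s)y_0/s$ is exactly of order $s^{\mu-1}$ as $s\downarrow0$. If $y=o(t^{-\mu})$, the other two terms would be $o(s^{\mu-1})$.
\end{remark}

Polynomial nonlinearities are covered by the following consequence.

\begin{corollary}\label{cor:smooth}
Let \eqref{eq:par} hold, $n=2$ and $f(y)=Ay+b\phi(c^Ty)+d$ with $\phi\in C^1(\Rset)$. If the Jacobian of $f$ is $S$-stable at every point, then every bounded solution converges, with error $O(t^{-\mu})$, to a solution of \eqref{eq:limit}. All solutions are bounded if $\langle f(y),y\rangle<0$ for large $y$, for some inner product.
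\end{corollary}

\begin{proof}
Given a bounded solution, replace $\phi$ by its tangent lines outside a compact interval containing the range of $c^Ty$, and apply Theorem \ref{thm:planar}.

For the last claim, which needs no normalisation, take a large closed ball centred at $0$ with $y_0$ in its interior. For large $\kappa$ the map $y\mapsto y+f(y)/\kappa$ sends this ball into itself. With $\hat r_\kappa=\kappa/(\kappa+F)$ we have $r_\kappa>0$, $\int r_\kappa\le1$ and
\[
y(t)=\Bigl(1-\int_0^tr_\kappa\Bigr)y_0+\bigl(r_\kappa*(y+f(y)/\kappa)\bigr)(t).
\]
This is a convex combination with positive weight on $y_0$, so $y$ cannot reach the boundary of the ball.
\end{proof}

\subsection{Systems of dimension three and higher}

We shall couple a weakly damped oscillator to its second harmonic. Harmonic balance is a classical source of counterexamples to Kalman's conjecture \cite{LK}. What is specific here is that, because of the memory, one additional real mode is enough.

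Given $a_j>0$, $e_j\in\Rset$ and $\Im s_0>0$, define
\begin{align*}
G(z;s_0)&=\frac{\iu F'(s_0)}{z-F(s_0)}-\frac{\iu F'(\bar s_0)}{z-F(\bar s_0)}+\sum_{j=1}^{n-2}\frac{e_j}{z+a_j},\\
B(s;s_0)&=G(F(s);s_0)-\frac{\iu}{s-s_0}+\frac{\iu}{s-\bar s_0}.
\end{align*}
By Lemma \ref{lem:inj}, $B$ is analytic in $s\in\Omega$ and continuous in $(s,s_0)$. For a fixed $\tau>0$ put $J(\xi)=\Im B(\iu\xi;\iu\tau)$. For $\xi>0$, $\xi\ne\tau$, this equals $\Im G(F(\iu\xi);\iu\tau)$.

\begin{lemma}\label{lem:tuning}
Let $n=4$, or let $n=3$ and $0.07\le\beta<1$. Then $\tau,a_j,e_j$ can be chosen so that $J(\tau)=0$ and $J(2\tau)<0$.
\end{lemma}

\begin{proof}
Write $J=J_*+\sum e_jJ_{a_j}$, where $J_a(\xi)=\Im(F(\iu\xi)+a)^{-1}<0$ for $a\ge0$.

Let $n=4$ and take any $\tau$. The ratio $|F(\iu\tau)+a|/|F(2\iu\tau)+a|$ is less than $1$ at $a=0$ and tends to $1$ as $a\to\infty$. Hence the vectors $(J_a(\tau),J_a(2\tau))$ are independent for two suitable values $a_1,a_2>0$. Both values of $J$ can then be prescribed.

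For $n=3$ it suffices to achieve
\begin{equation}\label{eq:ratio}
J_*(2\tau)/J_a(2\tau)>J_*(\tau)/J_a(\tau)
\end{equation}
and to take $a_1=a$, $e_1=-J_*(\tau)/J_a(\tau)$. By continuity it is enough to obtain \eqref{eq:ratio} for $a=0$. If $F(s)=s^\beta$ and $\tau=1$, then
\[
J_*(\xi)=\Im\frac{\beta}{\xi^\beta\eu^{\iu\beta\pi}-1},\qquad
\frac{J_*(\xi)}{J_0(\xi)}=\frac{2\beta\cos(\beta\pi/2)}{1-2\xi^{-\beta}\cos\beta\pi+\xi^{-2\beta}}.
\]
For $\beta<1$, inequality \eqref{eq:ratio} is then equivalent to
\[
1+2^{-\beta}-2\cos\beta\pi>0.
\]
This is obvious for $\beta\ge1/2$. On $[0,1/2]$ the left-hand side is convex and vanishes at $0$. It is positive at $\beta=0.07$, where $1+2^{-\beta}>1.9526$ and $2\cos\beta\pi<1.9519$. It is therefore positive on $[0.07,1)$.

For the general symbol, $\tau^{-\beta}F(\tau s)\to s^\beta$ locally uniformly in $\Omega$ as $\tau\to\infty$. Hence $\tau J_*(\tau\xi)$ and $\tau^\beta J_0(\tau\xi)$ converge to the corresponding functions for $s^\beta$, and \eqref{eq:ratio} holds for large $\tau$.
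\end{proof}

\begin{theorem}\label{thm:counter}
Let \eqref{eq:par} hold. Let $n\ge4$, or let $n=3$ and $0.07\le\beta<1$. There is a vector field \eqref{eq:lure}, with $\phi\in C_c^\infty(\Rset)$, such that $A+\kappa bc^T$ is $S$-stable for all $\kappa\in[\kappa_1,\kappa_2]$, while \eqref{eq:ivp} has a bounded solution which does not converge.
\end{theorem}

\begin{proof}
Decoupled stable equations can be added, so we assume $n\le4$. Take the data of Lemma \ref{lem:tuning} and put $\chi=-J(2\tau)/4>0$. Fix $\psi\in C_c^\infty(\Rset)$ with $\psi(x)=x^2$ on $[-2,2]$. For small $\eps>0$ let $s_0=\iu\tau-\eps^2\chi$. For $y=(z,v)\in\Cset\times\Rset^{n-2}$ we consider
\begin{align*}
\DP z&=F(s_0)z+2\iu F'(s_0)\,\eps\psi(x),\\
\DP v_j&=-a_jv_j+e_j\,\eps\psi(x),\qquad x=\Re z+\textstyle\sum_jv_j.
\end{align*}
This has the form \eqref{eq:lure}, with $\phi=\eps\psi$ and $\kappa_2=-\kappa_1=\eps\max|\psi'|$. Its transfer function $c^T(\lambda I-A)^{-1}b$ is $G(\lambda;s_0)$.

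\emph{Step 1: linear stability.} For $|\kappa|\le\kappa_2$, the eigenvalues of $A+\kappa bc^T$ near the points $-a_j$ lie in $S$. The other two are $F(s)$ and $F(\bar s)$, with $s$ near $\iu\tau$. The characteristic equation $\kappa G(F(s);s_0)=1$ gives
\[
s-s_0=\frac{\iu\kappa}{1-\kappa D},\qquad D=B(s;s_0)-\frac{\iu}{s-\bar s_0},
\]
which also holds for $\kappa=0$. As $\eps\to0$, $D$ stays bounded and $\Im D\to J(\tau)=0$. Thus, uniformly in $\kappa$,
\[
\Re s=-\eps^2\chi-\kappa^2\Im D+O(\eps^3)=-\eps^2\chi+o(\eps^2)<0.
\]
By Lemma \ref{lem:inj}, $F(s)$ and $F(\bar s)$ lie in $S$.

\emph{Step 2: reduction to an oscillator.} Write
\[
\frac1{F(s)-F(s_0)}=\frac1{F'(s_0)(s-s_0)}+\hat k(s).
\]
The function $\hat k$ is analytic in $\Omega$. In the sector $|\Arg s|\le3\pi/4$ it satisfies $|\hat k(s)|\le C|s|^{-\beta/2}$ and $|\hat k(s)-\hat k(0)|\le C|s|^\mu$, uniformly for small $\eps$. We invert the transform along the boundary of the sector, on which $\eu^{st}$ has integral zero. This gives
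\[
|k(t)|\le C\min(t^{\beta/2-1},t^{-1-\mu}).
\]
The same bound holds for the kernels with transforms $1/(F+a_j)$. Without the nonlinear term, the first equation has the solution
\[
z(0)F(s_0)\Bigl(\frac{\eu^{s_0t}}{s_0F'(s_0)}-\int_t^\infty k\Bigr).
\]

Choose $v(0)=0$ and $z(0)=2s_0F'(s_0)/F(s_0)$. By variation of constants $y$ is bounded, and
\begin{equation}\label{eq:osc}
x=\zeta_1+\eta+\eps\,\rho*\psi(x),\qquad\zeta'=s_0\zeta+2\iu\eps\psi(x),\qquad\zeta(0)=2.
\end{equation}
Here $\zeta=\zeta_1+\iu\zeta_2$, $\hat\rho=B(\cdot\,;s_0)$ and $\eta(t)=-\Re\bigl(z(0)F(s_0)\int_t^\infty k\bigr)$. The real functions $\rho$ and $\eta'$ are dominated by an integrable function independent of $\eps$.

\emph{Step 3: the oscillation persists.} Let
\[
E(t)=\frac\tau2|\zeta|^2+2\eps\int_0^{\zeta_1+\eta}\psi(\xi)\du\xi-2\eps\int_0^t\psi(\zeta_1+\eta)\,\eta'\du t'.
\]
Then $E=\tau|\zeta|^2/2+O(\eps)$ uniformly in $t$, and \eqref{eq:osc} gives
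\[
E'=2\eps\tau\zeta_2\bigl(\psi(x)-\psi(\zeta_1+\eta)\bigr)-\eps^2\chi\tau|\zeta|^2-2\eps^3\chi\zeta_1\psi(\zeta_1+\eta).
\]

We claim that $E>\tau/2$ on $[0,\infty)$ when $\eps$ is small. Otherwise, along a sequence $\eps\to0$, there is a first time $t_\eps$ with $E(t_\eps)=\tau/2$. Since $\zeta\to2\eu^{\iu\tau t}$ on bounded intervals, $t_\eps\to\infty$. Along a subsequence, locally uniformly in $t\in\Rset$,
\[
\zeta(t_\eps+t)\to\eu^{\iu\varphi},\qquad x(t_\eps+t)\to\cos\varphi,\qquad\varphi=\tau t+\varphi_0.
\]
Now $\psi(\cos\varphi)=(1+\cos2\varphi)/2$. Taylor's formula and dominated convergence give, boundedly on compact intervals,
\[
\eps^{-2}E'(t_\eps+t)\to\tau\sin2\varphi\,\Bigl(B(0;\iu\tau)+\Re\bigl(B(2\iu\tau;\iu\tau)\eu^{2\iu\varphi}\bigr)\Bigr)-\tau\chi.
\]
The mean of this limit over a period is $\tau(-J(2\tau)/2-\chi)=\tau\chi>0$. So $E(t_\eps-2\pi/\tau)<E(t_\eps)$ for small $\eps$, contrary to the choice of $t_\eps$.

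For small $\eps$ we thus have $|\zeta|\ge1/2$ at all times, and $\zeta$ rotates with angular velocity $\tau+O(\eps)$. By \eqref{eq:osc}, $\limsup x\ge1/4$ and $\liminf x\le-1/4$.
\end{proof}

\section{An exact criterion in arbitrary dimension}\label{S:anydim}

By Theorem \ref{thm:counter}, the eigenvalues of the Jacobian do not suffice in general. The region $S$ remains exact if they are replaced by two one-sided constants. Let $m,m'>0$ with $mm'<1$. We denote by $\mathcal F(m,m')$ the class of Lipschitz maps $f:\Rset^n\to\Rset^n$, for any $n$, such that $f(0)=0$, $\inf_{y\ne0}|f(y)|/|y|>0$, and
\begin{equation}\label{eq:onesided}
\langle f(x)-f(y),x-y\rangle\le m|x-y|^2,\qquad\langle f(y),y\rangle\le m'|f(y)|^2
\end{equation}
for all $x,y$. The first inequality is the one-sided Lipschitz condition. The second is cohypomonotonicity of $-f$ \cite{BMW}, required only with respect to the equilibrium. For a diffeomorphism with $f(0)=0$, both hold if $m$ and $m'$ bound the logarithmic norms of the Jacobian and of its inverse.

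\begin{theorem}\label{thm:anydim}
Let \eqref{eq:par} hold with $\beta>\alpha\gamma$. Let $\lambda$ be the point of the upper half-plane with $\Re\lambda=m$ and $\Re(1/\lambda)=m'$. All solutions of \eqref{eq:ivp} tend to $0$ for every $f\in\mathcal F(m,m')$ if and only if $\lambda\in S$. In that case $|y(t)|\le C_f|y_0|(1+t)^{-(\beta-\alpha\gamma)}$.
\end{theorem}

For the Caputo derivative the condition is $mm'<\cos^2(\beta\pi/2)$.

\begin{proof}
The map $z\mapsto\lambda z$ on $\Cset=\Rset^2$ belongs to the class, so necessity follows as in Theorem \ref{thm:planar}. Assume that $\lambda\in S$. Let $f\in\mathcal F(m,m')$ have Lipschitz constant at most $L\ge m$, and let $|f(y)|\ge l|y|$ with $l>0$.

\emph{Step 1: a frequency inequality.} Choose $u_0$ with $N_0:=N(u_0)=|\lambda|^2=m/m'$. By Proposition \ref{prop:convex}, $R_0:=R(u_0)>m$. By Lemma \ref{lem:chord}, $X=k-N_0/R_0$ is a CBF vanishing at $0$. It satisfies $X\,(R_0-R)+N-(N_0/R_0)R=0$. Hence
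\[
X\,(m-R)+N-R/m'\le-2\eps R,\qquad2\eps:=N_0/m-N_0/R_0>0.
\]
With the bounded CBF $X_1(u)=X(M_1u/(M_1+u))$ and $0<\eta\le1/2$, put
\[
\Pi(u)=X_1\,(m-R)+(N-R/m')+\eta(N-l^2)+\frac{3u}{u+M}(L^2-N).
\]
The last term is positive only on a bounded interval, on which $u\le CR(u)$. We fix $M$ so large that this term is at most $\eps R$ everywhere. There is then $u_1>u_0$, independent of $\eta$ and $M_1$, such that $\Pi\le-N$ on $[u_1,\infty)$. Next we fix $\eta$ so that $-\eps R+\eta(N-l^2)<0$ on $[0,u_1]$. Since $X_1\to X$ uniformly on this interval, a large $M_1$ gives
\begin{equation}\label{eq:Pi}
\Pi\le-\eps_1(1+N)\quad\text{on }[0,\infty),\qquad\eps_1>0.
\end{equation}

\emph{Step 2: the $L^2$ estimate.} Consider the bounded quadratic form on $L^2\times L^2$
\begin{multline*}
\mathcal Q(w,v)=\int_\Rset\Bigl[X_1(\tau^2)\bigl(m|\hat w|^2-\Re\langle\hat v,\hat w\rangle\bigr)+|\hat v|^2-\frac{\Re\langle\hat v,\hat w\rangle}{m'}\\
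+\eta\bigl(|\hat v|^2-l^2|\hat w|^2\bigr)+\frac{3\tau^2}{\tau^2+M}\bigl(L^2|\hat w|^2-|\hat v|^2\bigr)\Bigr]\du\tau.
\end{multline*}
By \eqref{eq:cbf}, its two non-constant weights are positive mixtures of the functions
\[
\frac{\tau^2}{\tau^2+\xi^2}=\frac12\int_0^\infty|1-\eu^{\iu\tau t'}|^2\,\xi\eu^{-\xi t'}\du t'.
\]
We apply the first inequality in \eqref{eq:onesided} and the Lipschitz bound to the pairs $w(t+t'),w(t)$, and the other two bounds on $f$ to $w(t)$. Parseval's identity then gives $\mathcal Q(w,f(w))\ge0$.

Let $g=\mathcal T_fw$, $w_1=w-g$ and $v_1=f(w)+g$. Then $\hat v_1=F\hat w_1$, so \eqref{eq:Pi} yields
\[
\mathcal Q(w_1,v_1)=\int\Pi(\tau^2)|\hat w_1|^2\du\tau\le-2\pi\eps_1\bigl(\|w_1\|^2+\|v_1\|^2\bigr).
\]
Since $(w,f(w))=(w_1,v_1)+(g,-g)$ and $\mathcal Q$ is bounded, we obtain $\|w_1\|\le C\|g\|$. Thus \eqref{eq:apriori} holds for every member of a class whose point $\lambda$ lies in $S$.

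\emph{Step 3: the homotopy.} We join $f$ to $-2L\,\mathrm{id}$ first through $f-\kappa\,\mathrm{id}$, $0\le\kappa\le2L$, and then through $\theta f-2L\,\mathrm{id}$, $1\ge\theta\ge0$. Each of these maps is bounded below by a positive multiple of $|y|$. This is clear on the second path. On the first, if $\kappa>0$ and $|f(y)-\kappa y|/|y|\to0$ along a sequence, \eqref{eq:onesided} would give $1/m'\le\kappa\le m$, which is impossible.

The maps with $\kappa\ge m$, and those of the second path, satisfy \eqref{eq:onesided} with zero right-hand sides. They therefore belong to $\mathcal F(m,m')$.

Let $0<\kappa<m$. The modulus and the argument of $F(\iu\tau)$ are nondecreasing, the former strictly, and the argument lies in $[\mu\pi/2,\pi/2]$. So each horizontal line in the upper half-plane meets $\partial S$ once, with $S$ on the left. Hence $\lambda-\kappa\in S$. It remains to show that $f-\kappa\,\mathrm{id}$ lies in the class associated with $\lambda-\kappa$. The first inequality in \eqref{eq:onesided} is clear. With $a=\langle f(y),y\rangle/|y|^2\le m$, the second reads
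\[
|\lambda-\kappa|^2(a-\kappa)\le(m-\kappa)\bigl(|f(y)|^2/|y|^2-2\kappa a+\kappa^2\bigr).
\]
This is trivial for $a\le\kappa$. For $\kappa\le a\le m$, replace $|f(y)|^2/|y|^2$ by its lower bound $a/m'$. The resulting inequality is affine in $a$, holds at $a=\kappa$, and is an equality at $a=m$.

Proposition \ref{prop:decay} now completes the proof.
\end{proof}

\section{A nonlinear example}\label{S:example}

Let $\beta>\alpha\gamma$ and consider the FitzHugh--Nagumo system
\[
\DP x=4x-x^3-v,\qquad\DP v=14x-v.
\]
Its only equilibrium is the origin. The Jacobian has trace $3-3x^2$ and determinant $10+3x^2$. Since $h$ is nondecreasing, \eqref{eq:trdet} holds at every point as soon as it holds at the origin. For the inner product with quadratic form $14x^2+v^2$ we have
\[
\langle f(y),y\rangle=56x^2-14x^4-v^2,
\]
which is negative for large $y=(x,v)$. By Corollary \ref{cor:smooth}, the origin attracts every solution whenever its eigenvalues $(3\pm\iu\sqrt{31})/2$ lie in $S$. For the ordinary differential equation it is an unstable focus.

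The coefficients were chosen so that these eigenvalues coincide with those of the Brusselator in \cite{GK}. For $\alpha=0.9$, $\beta=0.95$ and $\gamma=0.8$, they lie in $S$ precisely when $\omega<\omega^\star$, where $\omega^\star\approx-1.584$ is the value computed there. In the present system, convergence is thus global all the way up to the linear threshold.

\section{Concluding remarks}

In the range \eqref{eq:par}, the linear stability region decides Kalman's problem for planar Prabhakar systems. For $0.07\le\beta<1$, two is the largest dimension in which this happens. For $\beta>\alpha\gamma$, the same region is exact in every dimension for the classes $\mathcal F(m,m')$.

We have not settled dimension three for $\beta<0.07$, nor for the nonlocal derivatives with $\beta=1$. It also remains open whether an everywhere $S$-stable Jacobian forces the convergence of bounded solutions for general planar vector fields. Theorem \ref{thm:planar} requires the nonlinearity to depend on a single linear combination of the two variables, and so does not cover the Brusselator itself.

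\end{document}
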